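\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\textsf{E}}
\newcommand{\Pp}{\textsf{P}}
\newcommand{\Var}{\textsf{Var}}
\newcommand{\Cov}{\textsf{Cov}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\begin{document}

\title{Limiting Random Fields for Sequential Nearest Neighbor Change-point Detection in the Presence of Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of high-dimensional or non-Euclidean observations can be monitored through edge counts on the nearest neighbor graph of a sliding window. The existing limit theorem for these statistics concerns finite-dimensional distributions and assumes bounded in-degrees, an assumption that fails in growing dimension. We prove weak convergence of the entire random fields without this assumption. For the weighted statistic, it suffices that the mean squared in-degree be of smaller order than the window length. For the pair of fields behind the generalized and max-type statistics, a Lindeberg condition is necessary and sufficient, given a regularity condition. The two limiting fields were previously stated to be independent. We show that they can be dependent when in-degrees are bounded, and that they are independent when the in-degree variance diverges. For a class of high-dimensional models that includes Gaussian vectors and random networks, the limit is explicit and distribution-free, and the average run lengths of the stopping rules, divided by the window length, converge to distribution-free limits.
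\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} online detector has to react quickly when the distribution of a data stream changes, and it has to stay silent for a long time otherwise. When the observations are long vectors, images or networks, their distribution is rarely known. The threshold of the detector must then come from a limit theorem that is valid for such data.

The setting is as follows. Independent observations $\bY_1,\bY_2,\ldots$ arrive one at a time and, in the absence of a change, share an unknown distribution $F_0$. At time $n$, the directed $k$-nearest neighbor ($k$-NN) graph is built on the latest $L$ observations, and a two-sample statistic is computed for each split $t$ of this window. The detector stops when one of these statistics exceeds a threshold. Its average run length (ARL), the expected stopping time under no change, is therefore governed by a random field indexed by $(t,n)$. All probabilities below refer to the case of no change.

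\subsection{Related Works}

This framework is due to Chen \cite{chen19}, who also remarked, without proof, that the field of her statistic is tight under bounded in-degrees. Chu and Chen \cite{source} introduced weighted, generalized and max-type stopping rules, all of which are functions of two fields $W_L$ and $D_L$. Their main result, \cite[Theorem 2]{source}, assumes that $k$ is fixed and that all in-degrees are bounded by a constant. It states that the finite-dimensional distributions of $W_L$ and $D_L$ converge to those of two independent Gaussian fields.

The offline theory, which began with \cite{cz15,cc19}, has since advanced considerably. Zhu and Chen \cite{zhu} and Athreya et al.\ \cite{athreya} obtained weak conditions for asymptotic normality at one split, and tightness in $t$ was proved in \cite{tight}. The closest recent result is that of Wu, Cai, Chen and Zhou \cite{wu}, who prove joint weak convergence for several graphs under a spectral condition and a Lindeberg-type condition. In these works the graphs stay fixed while the labels are randomized. Graphs on overlapping windows cannot be treated in this way, because reordering the stream changes the graphs.

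Nodes of large in-degree, or hubs, are a known feature of high-dimensional data \cite{nrt,hubs}. For Gaussian data of logarithmic dimension, Chen \cite{chen26} showed that mutual neighbors become rare and shared neighbors abundant, and studied the effect on a single two-sample test. We know of no limit theorem for the sliding-window fields that allows hubs.

\subsection{Our contributions}

We allow the sample space, the dissimilarity and $F_0$ to depend on $L$, and improve \cite[Theorem 2]{source} in four ways.
\begin{itemize}
\item Bounded in-degree is replaced by moment conditions, and finite-dimensional convergence by weak convergence in the supremum norm (Theorem \ref{thm:main}). The order in the condition for $W_L$ cannot be improved, and the Lindeberg condition for the pair is necessary.
\item The independence statement is corrected. It fails for uniform data on a circle (Proposition \ref{prop:dep}) and holds when the in-degree variance diverges.
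\item We find the full covariance functions when hubs dominate, and that of $W_L$ when $k\to\infty$ (Theorem \ref{thm:cov}). They do not involve $F_0$.
\item We verify all conditions for a class of high-dimensional models (Theorem \ref{thm:high}) and deduce the limits of the ARLs of the actual stopping rules (Corollary \ref{cor:arl}).
\end{itemize}

Section \ref{sec:tests} recalls the tests and explains where the existing theorem falls short. Section \ref{sec:arl} states the results and outlines the method, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{The Tests}\label{sec:tests}

\subsection{Notation}

Neighbors are defined by a measurable dissimilarity. Ties are broken by independent uniform variables attached to the observations. For $i,j\in n_L=\{n-L+1,\ldots,n\}$, let $A_{ij}$ indicate that $\bY_j$ is among the first $k$ NNs of $\bY_i$ in this window. Put
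\[
d_j=\sum_iA_{ij},\qquad G=\sum_{i,j}A_{ij}A_{ji}.
\]
We write $d$ for the in-degree of a given node, and $d^{(r)}$ for its in-degree in the $r$-NN graph of the window, which is complete if $r\ge L-1$. Thus $\E d=k$. Let $p_L=\E G/L$ and $s^2=L\,\E d^2$.

For a split $t$, let $e_i=\I(i\le t)$, $x=(t-n+L)/L$ and $\lambda=(xL-1)/(L-2)$. The within-group counts are $R_1=2\sum A_{ij}e_ie_j$ and $R_2=2\sum A_{ij}(1-e_i)(1-e_j)$. With $Q(a)=\sum_{i\ne j}a_{ij}(e_i-\lambda)(e_j-\lambda)$, the counts $R_w=(1-\lambda)R_1+\lambda R_2$ and $R_{\rm diff}=R_1-R_2$ satisfy
\begin{equation}\label{eq:R}
R_w=2Q(A)+2kL\lambda(1-\lambda),\qquad R_{\rm diff}-\E R_{\rm diff}=2\sum_{j\le t}(d_j-k).
\end{equation}

Throughout, $x$ stays away from $0$ and $1$. For any array $a$, put $b_{ij}=a_{ij}+a_{ji}$ and $b_i=\sum_{j\ne i}b_{ij}$. Under a random permutation of the window, $Q(a)$ has mean $O(L^{-1})\sum a_{ij}$ and variance (see, e.g., \cite[Section 2.2]{wu})
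\begin{equation}\label{eq:perm}
\{x^2(1-x)^2+O(L^{-1})\}\Big\{\sum_{i<j}b_{ij}^2-\frac{\sum b_i^2}{L-2}+\frac{(\sum b_i)^2}{2(L-1)(L-2)}\Big\}\le C\sum a_{ij}^2 .
\end{equation}
The permutation variances of the two counts are therefore
\begin{equation}\label{eq:var}
\begin{split}
\Var(R_w|\by)&=4\{x^2(1-x)^2+O(L^{-1})\}\Big\{kL+G+O\Big(L^{-1}\sum d_j^2\Big)\Big\},\\
\Var(R_{\rm diff}|\by)&=4x(1-x)\frac{L}{L-1}\sum(d_j-k)^2 .
\end{split}
\end{equation}
Standardizing $R_w$ and $R_{\rm diff}$ by these variances gives $W_{L|\by}(t,n)$ and $D_{L|\by}(t,n)$, with $0/0=0$. Standardizing by the unconditional variances, which are the expectations of \eqref{eq:var}, gives $W_L(t,n)$ and $D_L(t,n)$.

The rules $T_W(b)$, $T_S(b)$ and $T_M(b)$ of \cite{source} start after $N_0\ge L$ historical observations. They use the statistics
\[
W_{L|\by},\qquad S_{L|\by}=W_{L|\by}^2+D_{L|\by}^2,\qquad M_{L|\by}=\max(|D_{L|\by}|,W_{L|\by}),
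\]
respectively. Each equals $n-N_0$ for the first $n>N_0$ at which its statistic exceeds $b$ for some $t\in[n-n_1,n-n_0]$.

\subsection{Limitations of the existing limit theorem}

In-degrees are bounded in a fixed Euclidean space, but not when the dimension grows. For standard Gaussian data in high dimension, Theorem \ref{thm:high} gives $\E d^2=L^{1/2+o(1)}$. Moreover, finite-dimensional distributions do not determine the limit of a stopping time.

Independence is a further difficulty. The two statistics are uncorrelated within one window. However, $W_L$ depends on which pairs of neighbors leave the window together, and such departures also affect the in-degrees in later windows.

\begin{proposition}\label{prop:dep}
Let $k=1$ and let $F_0$ be uniform on a circle in the Euclidean plane, so that all in-degrees are at most $2$. The finite-dimensional distributions of $(W_L,D_L)$ do not converge to those of two independent fields.
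\end{proposition}

The proof is in Appendix \ref{app:dep}.

\section{Average run length}\label{sec:arl}

\subsection{Asymptotic results}

We regard the statistics as fields on $\mathcal D=\{(u,v):0\le v-1<u<v\}$ by setting $(t,n)=([uL],[vL])$. Call a sequence of fields \emph{asymptotically Gaussian} if the following holds on each compact subset of $\mathcal D$. Every subsequence has a further subsequence that converges weakly, in the supremum norm, to a continuous centered Gaussian field whose covariance is the limit of the covariances. The whole sequence then converges exactly when its covariances do. Limits are denoted by $W^\star$ and $D^\star$.

\begin{condition}\label{c1}
$\E d^2=o(kL)$.
\end{condition}

\begin{condition}\label{c2}
$\liminf\Var(d)>0$, and for each $\eps>0$ there is a constant $C_\eps$ such that $\E(d^{(r)})^2\le C_\eps e^{\eps r}\E d^2$ for all $r$ and $L$.
\end{condition}

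\begin{condition}\label{c3}
$\E\{d^2\,\I(d>\eps s)\}=o(\E d^2)$ for each $\eps>0$.
\end{condition}

Condition \ref{c3} is a Lindeberg condition, analogous to the one in \cite{hajek}. For fixed $k$ it implies Condition \ref{c1}, since it gives $\E d^2\le\eps ks+o(\E d^2)$. The first part of Condition \ref{c2} is also implicit in \cite{source}, whose covariance formulas divide by the limit of $\Var(d)$.

The other requirements all follow from the assumption of \cite{source} that in-degrees are at most $\mathbb C$ for every sample size. Only the growth bound needs an argument. Keep a given node, and keep each other node with probability $1/(r+1)$. Conditionally on the data, the expected in-degree of the given node in the thinned sample is at least $d^{(r)}/\{e(r+1)\}$. Hence $d^{(r)}\le e(r+1)\mathbb C$.

\begin{theorem}\label{thm:main}
Let $k$ be fixed and $L\to\infty$.
\begin{enumerate}
\item[(a)] Under Condition \ref{c1}, $W_L$ is asymptotically Gaussian, and $W_{L|\by}-W_L\to0$ in probability, uniformly on compact sets.
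\item[(b)] Under Condition \ref{c2}, the pair $(W_L,D_L)$ is asymptotically Gaussian if and only if Condition \ref{c3} holds. In that case $D_{L|\by}-D_L\to0$ in the same sense.
\item[(c)] If Conditions \ref{c2} and \ref{c3} hold and $\E d^2\to\infty$, then $W^\star$ and $D^\star$ are independent.
\end{enumerate}
\end{theorem}

Part (a) is false with $O(L)$ in place of $o(L)$. Let $k=1$, and let an observation consist of a fair cluster label and a uniform variable $V\in[0,1]$. Take the distance to be $V+V'$ within a cluster and $3$ between clusters. Each cluster has one hub to which all its other nodes point. Thus $\E d^2\sim L/2$, and $\Var(R_w)$ has order $L$ by \eqref{eq:perm}. When both hubs lie on the same side of $t$, we have $Q(A)=O(1)$. So every limit law of $W_L(t,n)$ has an atom at zero.

The proof, in Appendix \ref{app:main}, gives the observations independent random arrival times and conditions on their values. This extends the use of independent labels in \cite{cz15,zhu}. All the window graphs then become functions of the times. Tightness follows from decoupling by random selection, as in \cite{dlpg}, and chaining. Normality follows from a martingale that reveals the hubs first; compare the martingale approach to graph colorings in \cite{bfy}. Finally, the independence of disjoint stretches of the stream forces the conditional covariance to be asymptotically nonrandom.

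To describe the covariance, define for $\theta=(a,u,b)$ with $a<u<b$
\begin{equation}\label{eq:f}
f_\theta=\sqrt{\frac{b-u}{u-a}}\;\I_{(a,u]}-\sqrt{\frac{u-a}{b-u}}\;\I_{(u,b]},
\end{equation}
so that $\int f_\theta=0$ and $\int f_\theta^2=b-a$. For $(u,v),(u',v')\in\mathcal D$, let
\[
\Omega=\int f_{(v-1,u,v)}f_{(v'-1,u',v')},\qquad \rho=(1-|v-v'|)_+ ,
\]
and put
\[
\kappa_k(\rho)=\frac1k\sum_{\substack{i,j,l\ge0\\ i+j<k,\ i+l<k}}\frac{(i+j+l)!}{i!\,j!\,l!}\,\frac{\rho^i(1-\rho)^{j+l}}{(2-\rho)^{i+j+l+1}} .
\]
For example, $\kappa_1(\rho)=1/(2-\rho)$.

\begin{condition}\label{c4}
(i) The probability that a node is the NN of its own NN tends to $0$. (ii) $\E d^2\to\infty$. (iii) The expected number of pairs of nodes in a window that have the same set of first two NNs is $o(s^2)$.
\end{condition}

\begin{theorem}\label{thm:cov}
(a) Let $k$ be fixed. Under Conditions \ref{c2}--\ref{c4}, $(W_L,D_L)$ and $(W_{L|\by},D_{L|\by})$ converge weakly on compact sets to a pair of independent continuous centered Gaussian fields with
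\begin{equation}\label{eq:cov}
\Cov\{W^\star(u,v),W^\star(u',v')\}=\Omega^2\kappa_k(\rho),\qquad \Cov\{D^\star(u,v),D^\star(u',v')\}=\Omega .
\end{equation}
For the weighted field alone, Conditions \ref{c1} and \ref{c4}(i) suffice.

(b) Let $k=k_L\to\infty$. Under Condition \ref{c1} alone, the finite-dimensional distributions of $W_L$ and $W_{L|\by}$ converge to those of the centered Gaussian field with covariance $\Omega^2$.
\end{theorem}

The proof is in Appendix \ref{app:cov}. The ARL approximations in \cite{source} use the rates at which the correlations decay. If $v$ increases by $\delta$ with $u$ fixed, then $\Omega=1+\delta-\delta/\{2x(1-x)\}+O(\delta^2)$ and $\kappa_k(1-\delta)=1-\delta+O(\delta^2)$. In the notation of \cite{source}, the fields in \eqref{eq:cov} thus have
\[
g_{W,2}(x)=\frac1{x(1-x)}-1,\qquad g_{D,2}(x)=\frac1{2x(1-x)}-1 .
\]
The first formula agrees with \cite[Theorem 3]{source} when mutual neighbors vanish. The formula given there for $g_{D,2}$ has a minus sign before $1/\{2x(1-x)\}$. It is negative for small $x$, which is impossible for such a rate.

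\subsection{High-dimensional data}

Let $\bY=(X_1,\ldots,X_q)$, $q=q_L$, have i.i.d.\ coordinates with a fixed law. Let the dissimilarity be $\sum_{c=1}^q\gamma_c\psi(y_c,y'_c)$, where $\psi$ is a fixed symmetric function and $1\le\gamma_c\le C_0$. For independent coordinates $X,X'$, put
\[
\psi_1(y)=\E\psi(y,X')-\E\psi(X,X'),\qquad \psi_2(y,y')=\psi(y,y')-\E\psi(X,X')-\psi_1(y)-\psi_1(y').
\]

\begin{theorem}\label{thm:high}
Let $k$ be fixed and $q/(\log L)^7\to\infty$. Suppose that $\E e^{\eps|\psi(X,X')|}<\infty$ for some $\eps>0$, and that $\E\psi_1^2$ and $\E\psi_2^2$ are positive. Then Conditions \ref{c1}--\ref{c4} hold, so the limit is given by \eqref{eq:cov}. Moreover,
\[
\E d^2=L^{2\varrho/(1+\varrho)+o(1)},\qquad\text{where }\varrho=\E\psi_1^2/(\E\psi_1^2+\E\psi_2^2).
\]
\end{theorem}

The proof is in Appendix \ref{app:high}. There is no upper bound on the dimension. After a rotation, the theorem covers Euclidean distance for Gaussian vectors whose covariance matrix has bounded condition number, and then $\varrho=1/3$. It also covers the Frobenius distance between Erd\H os--R\'enyi networks with a fixed edge probability in $(0,1)\setminus\{1/2\}$.

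\subsection{The stopping rules}

Let $S^\star=(W^\star)^2+(D^\star)^2$ and $M^\star=\max(|D^\star|,W^\star)$, with the fields of \eqref{eq:cov}.

\begin{corollary}\label{cor:arl}
Fix $k$ and $b>0$, and assume Conditions \ref{c2}--\ref{c4}. Let $n_0/L\to x_0$ and $n_1/L\to x_1$, with $0<x_0<x_1<1$. For each $Z\in\{W,S,M\}$,
\[
\frac{\E\,T_Z(b)}{L}\to\int_0^\infty\Pp\Big(\sup_{1\le v\le1+y}\ \sup_{x_0\le v-u\le x_1}Z^\star(u,v)\le b\Big)dy<\infty .
\]
The limit depends only on the rule and on $b,k,x_0,x_1$.
\end{corollary}

\begin{proof}
Each of $W^\star$, $M^\star$ and $\sqrt{S^\star}=\sup_\omega(W^\star\cos\omega+D^\star\sin\omega)$ is a supremum of jointly Gaussian standard normal variables. A finite supremum of a separable family of this kind has no atoms \cite[Theorem 2.1]{cck}. By stationarity and Theorem \ref{thm:cov}(a), $\Pp(T_Z>yL)$ therefore converges to the integrand. At a single split, the probability of not exceeding $b$ is at most some $c<1$ for all large $L$. Disjoint windows are independent, so $\Pp(T_Z>jL)\le c^j$ for integers $j\ge1$. Dominated convergence completes the proof.
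\end{proof}

A threshold for an ARL of $10L$, the main target used in \cite{source}, can thus be calibrated once for all the models of Theorem \ref{thm:high}.

\section{Conclusion}\label{sec:conc}

The sliding-window edge-count fields have Gaussian limits far beyond the bounded in-degree setting. Hubs in fact simplify the limit: they make the two fields independent and, under Condition \ref{c4}, remove the dependence on $F_0$. For growing $k$ we have treated only the finite-dimensional distributions of the weighted field. We have not considered thresholds that grow with $L$, and we do not know whether the growth bound in Condition \ref{c2} can be dropped.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a compact set $\mathcal K\subset\mathcal D$. Constants may depend on $k$ and $\mathcal K$, but not on $L$. We prove (a) and the sufficiency in (b) together. For (a), omit all terms that are normalized by $s$. We use the Efron--Stein inequality \cite{blm} in the following form: if $Z$ is a function of independent variables and $Z_l$ does not depend on the $l$th, then $\Var Z\le\sum_l\E(Z-Z_l)^2$.

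\subsection{Random arrival times}

Choose an even integer $H$ with $v\le H/2-1$ on $\mathcal K$, and let $N=HL$. Give each of $N$ nodes an observation from $F_0$ and a time $\tau_i$ uniform on $[0,H]$, all independently. Listed in order of time, the observations form a copy of $\bY_1,\ldots,\bY_N$. The ordered times, with $\tau_{(0)}=0$, satisfy
\begin{equation}\label{eq:order}
\max_n|\tau_{(n)}-n/L|=O_P(L^{-1/2}).
\end{equation}
Let $\cG$ be generated by the observations of the nodes, so that the times are independent of $\cG$. Let $\nu_r(i)$ be the $r$th NN of $i$ among all $N$ nodes, with $\nu_0(i)=i$. For a given depth $r$, call $\cN_i=\{\nu_0(i),\ldots,\nu_r(i)\}$ the list of $i$, and let $\Delta_j$ be the number of lists containing $j$.

\begin{lemma}\label{lem:sub}
For fixed $r$, $\E\sum\Delta_j^2\le C_rs^2$, which is $o(L^2)$ under Condition \ref{c1}. For fixed $r$, Condition \ref{c3} gives $\E\max\Delta_j^2=o(s^2)$. Condition \ref{c2} gives $\E\sum\Delta_j^2\le C_\eps e^{\eps r}s^2$ for all $r$.
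\end{lemma}

\begin{proof}
Given $\cG$, the first window is a uniform $L$-subset of the nodes. Condition on its containing $j$, and let $i\ne j$ have $j\in\cN_i$. With probability at least $1/(2H)$, the window contains $i$, and then $i$ points to $j$ in its $r$-NN graph. With probability at least $c_r>0$, it contains $i$ and no third member of $\cN_i$, and then $j$ is the NN of $i$ in the window. By Jensen's inequality,
\[
\E(\Delta_j-1)^2\le4H^2\E(d^{(r)})^2,\qquad \E\phi\{c_r(\Delta_j-1)\}\le\E\phi(d)
\]
for every increasing convex $\phi$ on $[0,\infty)$. The first inequality gives the last claim, and $\phi(y)=y^2$ gives the first. Taking $\phi(y)=(y-\eps s)_+^2$ and summing over $j$ gives $c_r^2\E\max(\Delta_j-1)^2\le2\eps^2s^2+o(s^2)$, which proves the second.
\end{proof}

Let $\Theta$ consist of the triples $\theta=(a,u,b)$ in $[0,H]$ with $1/2\le b-a\le2$ and $u-a,\,b-u\ge\eta$. Here $\eta>0$ is chosen so that $2\eta\le v-u\le1-2\eta$ on $\mathcal K$. Write $J=(a,b]$. Let $A^J$, $d^J$ and $G^J$ refer to the $k$-NN graph of the nodes with times in $J$, other nodes having in-degree zero. Define
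\[
w(\theta)=\sum_{i,j}A^J_{ij}f_\theta(\tau_i)f_\theta(\tau_j),\qquad z(\theta)=\sum_jf_\theta(\tau_j)(d_j^J-k).
\]
Let $I_{i,r}(J)$ indicate that fewer than $k$ of $\nu_1(i),\ldots,\nu_{r-1}(i)$ have times in $J$. Sorting the edges $(i,\nu_r(i))$ by their rank $r$ gives $w=\sum_{r\ge1}w_r$ and $z=\sum_{r\ge0}z_r$, where $z_0=-k\sum_if_\theta(\tau_i)$ and, for $r\ge1$,
\[
w_r=\sum_if_\theta(\tau_i)f_\theta(\tau_{\nu_r(i)})I_{i,r}(J),\qquad z_r=\sum_i\I(\tau_i\in J)f_\theta(\tau_{\nu_r(i)})I_{i,r}(J).
\]

\subsection{Tightness}

Define the \emph{pivot} of the $i$th term to be $\pi(i)=i$ in $w_r$ and $\pi(i)=\nu_r(i)$ in $z_r$. Each term is the centered variable $f_\theta(\tau_{\pi(i)})$ multiplied by a bounded function of the other times in $\cN_i$. Let $P_j$ be the number of terms with pivot $j$. Then $P_j=1$ for $w_r$, while $P_j\le\Delta_j$ and $\sum P_j=N$ for $z_r$.

\begin{lemma}\label{lem:max}
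Let $X$ be $w_r$ or $z_r$. With $C,c>0$ independent of $r$,
\begin{equation}\label{eq:max}
\E_\cG\sup_\Theta X^2\le Ce^{-cr}\sum_jP_j^2 .
\end{equation}
For $w_r$, assume Condition \ref{c1} and put $\sigma^2=L$. For $z_r$, assume Condition \ref{c3} and put $\sigma^2=s^2$. Then, for fixed $r$ and $0<\delta\le1$,
\begin{equation}\label{eq:mod}
\limsup_L\ \sigma^{-1}\E\sup_{|\theta-\theta'|\le\delta}|X(\theta)-X(\theta')|\le C_r\delta^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Select each node independently with probability $1/(r+1)$. Call a term active if its pivot is the only selected member of its list. This event has the same probability for all terms, and that probability is at least $1/\{e(r+1)\}$. By Jensen's inequality, it suffices to bound the sum of the active terms, at the cost of a factor $e(r+1)$ in norm.

Given the selection and the unselected times, this sum has the form $\sum_jf_\theta(\tau_j)c_j(\theta)$ over selected $j$, with nonrandom $c_j$. Its summands are independent and centered. By symmetrization \cite[Section 2.3]{vw}, we may multiply them by independent signs, at the cost of a factor $2$. Given everything except the signs, the resulting process is sub-Gaussian for the Euclidean distance $\mathsf d(\theta,\theta')$ between the vectors $(f_\theta(\tau_j)c_j(\theta))_j$.

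Cut $[0,H]$ into $4H$ equal cells. Let $\beta_i$ indicate that some cell contains fewer than $k$ of the times of $\nu_1(i),\ldots,\nu_{r-1}(i)$. Every $J$ contains a cell, so the $i$th term is bounded by $C\beta_i$ for all $\theta$. A binomial tail bound gives $\E_\cG\beta_i\le Ce^{-cr}$. Define the random measure
\begin{equation}\label{eq:mu}
\mu=\sum_iP_{\pi(i)}\beta_i\sum_{l\in\cN_i}\delta_{\tau_l},\qquad\text{whose mass satisfies}\quad \E_\cG\|\mu\|\le C(r+1)e^{-cr}\sum_jP_j^2 .
\end{equation}
Let $U$ be the union of the three left-open intervals between corresponding coordinates of $\theta$ and $\theta'$. If no time of $\cN_i$ lies in $U$, the $i$th term changes by at most $C\beta_i|\theta-\theta'|$. By the Cauchy--Schwarz inequality over the terms with a common pivot,
\[
\mathsf d(\theta,\theta')^2\le C\{|\theta-\theta'|^2\|\mu\|+\mu(U)\},
\]
and each of the vectors has squared norm at most $C\|\mu\|$.

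We can cut $[0,H]$ into $O(\eps^{-2})$ left-closed intervals of length at most $\eps$ whose interiors have mass at most $\eps^2\|\mu\|$. Hence $\Theta$ is covered by $O(\eps^{-6})$ sets of $\mathsf d$-diameter at most $C\eps\|\mu\|^{1/2}$. Dudley's entropy bound \cite[Section 2.2]{vw} shows that the supremum has conditional second moment at most $C\|\mu\|$. This proves \eqref{eq:max}, after decreasing $c$ to absorb powers of $r+1$.

Let $\omega(\delta)$ be the largest $\mu$-mass of an interval of length $\delta$. Integrating the entropy only up to the largest value of $\mathsf d(\theta,\theta')$ with $|\theta-\theta'|\le\delta$ bounds the conditional expected modulus by
\begin{equation}\label{eq:dud}
C\|\mu\|^{1/4}\{\delta^2\|\mu\|+\omega(\delta)\}^{1/4}.
\end{equation}
Now $\mu\le\sum_lm_l\delta_{\tau_l}$, where the weights $m_l=\sum_{i:\,l\in\cN_i}P_{\pi(i)}$ are $\cG$-measurable. Cutting $[0,H]$ into intervals of length $\delta$ and adding the variances of their masses gives
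\[
\E_\cG\,\omega(\delta)\le C\delta\sum m_l+C\Big(\sum m_l^2\Big)^{1/2}.
\]
Here $\sum m_l=(r+1)\sum P_j^2$. For $w_r$ we have $m_l=\Delta_l$. For $z_r$ we have $m_l\le\max\Delta_j^2$, so $\sum m_l^2\le(r+1)\max\Delta_j^2\sum\Delta_j^2$. In both cases, Lemma \ref{lem:sub} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:omega}
\E\|\mu\|\le C_r\sigma^2,\qquad \E\,\omega(\delta)\le\{C_r\delta+o(1)\}\sigma^2 .
\end{equation}
H\"older's inequality applied to \eqref{eq:dud} proves \eqref{eq:mod}.
\end{proof}

By \eqref{eq:max}, and by Lemma \ref{lem:sub} with $\eps<c$,
\begin{equation}\label{eq:tail}
\Big\|\sup_\Theta\Big|\sum_{r>K}w_r\Big|\Big\|_2\le Ce^{-c'K}\sqrt L,\qquad \Big\|\sup_\Theta\Big|\sum_{r>K}z_r\Big|\Big\|_2\le Ce^{-c'K}s,
\end{equation}
where the second bound uses Condition \ref{c2}. Together with Lemma \ref{lem:max}, this shows that $w/\sqrt L$ and $z/s$ are uniformly bounded in probability and asymptotically equicontinuous on $\Theta$.

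\subsection{Return to the original statistics}

\begin{lemma}\label{lem:norm}
Under Condition \ref{c1}, $\sup_\Theta|z|$ and $\sup_\Theta\|d^J\|$ are $o_P(L)$, where $\|\cdot\|$ is the Euclidean norm, and $G^J/L-p_L\to0$. Under Conditions \ref{c2} and \ref{c3}, $\|d^J\|/s\to1$. The last two limits hold in probability, both for each fixed $J$ of length one and uniformly over $J=(\tau_{(n-L)},\tau_{(n)}]$, $L\le n\le N$.
\end{lemma}

\begin{proof}
Let $d^{J,r}$ be the in-degree vector of the edges of rank $r$. With the measure $\mu$ of $z_r$, the Cauchy--Schwarz inequality gives
\[
\|d^{J,r}\|^2\le\|\mu\|,\qquad \|d^{J,r}-d^{J',r}\|^2\le2\omega(\delta)
\]
when the endpoints of $J$ and $J'$ differ by at most $\delta$. Now $\E\sum P_j^2$ is always at most $N^2$, and it is $o(L^2)$ for each fixed $r$. So \eqref{eq:max}, \eqref{eq:mu} and dominated convergence in $r$ give the two $o_P(L)$ bounds.

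Under Conditions \ref{c2} and \ref{c3}, $\|d^J\|/s$ is asymptotically equicontinuous. Indeed, \eqref{eq:omega} handles each fixed rank, and \eqref{eq:mu} with Lemma \ref{lem:sub} handles the large ranks. Similarly, with the measure $\mu$ of $w_r$, the graphs of $J$ and $J'$ differ in at most $2\omega(\delta)\le2\|\mu\|$ edges of rank $r$. Hence $G^J/L$ is asymptotically equicontinuous under Condition \ref{c1}. By \eqref{eq:order}, it remains to prove the two limits for a single window of $L$ observations.

Deleting node $l$ from the window removes $k+d_l$ edges and creates $d_l$ edges. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:G}
\Var\,G\le4\sum_l\E(k+2d_l)^2\le36s^2,
\end{equation}
which is $o(L^2)$. Next let $\phi(y)=y^2$ for $y\le\eps s$, continued linearly with slope $2\eps s$. The same inequality gives $\Var\sum_j\phi(d_j)\le C\eps^2s^4$. By Condition \ref{c3}, $\E\sum_j|d_j^2-\phi(d_j)|=o(s^2)$. Letting $\eps\to0$ shows that $\sum d_j^2/s^2\to1$ in probability.
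\end{proof}

By \eqref{eq:var} and Lemma \ref{lem:norm}, the ratios of the permutation variances to the unconditional variances tend to one uniformly in probability. For $R_{\rm diff}$ we use that $L\Var(d)=s^2-k^2L\ge cs^2$.

Let $\hat\theta=(\tau_{(n-L)},\tau_{(t)},\tau_{(n)})$ and $\hat x=(\tau_{(t)}-\tau_{(n-L)})/(\tau_{(n)}-\tau_{(n-L)})$. For nodes in the window, $e_i-\lambda=\sqrt{\hat x(1-\hat x)}f_{\hat\theta}(\tau_i)+\hat x-\lambda$. Hence
\[
Q(A)=\hat x(1-\hat x)w(\hat\theta)+(\hat x-\lambda)\sqrt{\hat x(1-\hat x)}\,\{z(\hat\theta)-2z_0(\hat\theta)\}+(\hat x-\lambda)^2kL .
\]
By \eqref{eq:order}, $\hat x-\lambda=O_P(L^{-1/2})$ uniformly, so the last two terms are uniformly $o_P(\sqrt L)$. Also $\E Q(A)=O(1)$ and $\sum_{j\le t}(d_j-k)=\sqrt{\hat x(1-\hat x)}\,z(\hat\theta)$. Equicontinuity lets us replace $\hat\theta$ by $\theta=(v-1,u,v)$. Thus, uniformly on $\mathcal K$ and on its translate by $H/2$,
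\begin{equation}\label{eq:repr}
W_L([uL],[vL])=\frac{w(\theta)}{\sqrt{L(k+p_L)}}+o_P(1),\qquad D_L([uL],[vL])=\frac{z(\theta)}{\sqrt{L\Var(d)}}+o_P(1).
\end{equation}
The fields are therefore tight with continuous limit points, and the assertions about $W_{L|\by}$ and $D_{L|\by}$ follow.

\subsection{Conditional normality}

Fix finitely many $\theta\in\Theta$ with $b-a=1$. Let $\bX$ collect the corresponding values of $w/\sqrt L$ and $z/s$. Let $\Gamma$ be its covariance matrix given $\cG$, which is bounded in probability. We claim that, for each vector $\alpha$,
\begin{equation}\label{eq:clt}
\E_\cG\exp(\mathrm i\alpha^T\bX)-\exp(-\alpha^T\Gamma\alpha/2)\to0\quad\text{in probability}.
\end{equation}

By \eqref{eq:tail}, we may discard the ranks above a fixed $K$. Use lists of depth $K$, and let constants depend on $K$ and $\alpha$. Then $\alpha^T\bX$ becomes
\[
L^{-1/2}\sum_i\varphi_i+s^{-1}\sum_i\chi_i .
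\]
Here $\varphi_i$ and $\chi_i$ are bounded centered functions of the times in $\cN_i$, and $\varphi_i$ integrates to zero in $\tau_i$ alone. In particular, $\E_\cG\varphi_i\varphi_{i'}=0$ unless $i'\in\cN_i$. At most $(K+1)N/h$ nodes have $\Delta_i>h$, so their terms $L^{-1/2}\varphi_i$ have a sum of variance at most $C/h$. We discard these terms too, keeping all the $\chi_i$. It suffices to prove \eqref{eq:clt} for what remains, with $K$ and $h$ fixed.

Reveal the times in decreasing order of $\Delta_j$, and let $\xi_j$ be the martingale difference produced by $\tau_j$. Only lists containing $j$ contribute to $\xi_j$. If $\Delta_j>h$, no retained $\varphi_i$ contributes, because $\tau_i$ has not yet been revealed. Let $c_{jl}$ be the number of lists containing both $j$ and $l$. Since $s\ge\sqrt L$, we have the following bounds.
\begin{itemize}
\item If $\Delta_j\le h$, then $|\xi_j|\le Ch/\sqrt L$, and changing $\tau_l$ changes $\xi_j$ by at most $Cc_{jl}/\sqrt L$.
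\item If $\Delta_j>h$, then $|\xi_j|\le C\Delta_j/s$, and changing $\tau_l$ changes $\xi_j$ by at most $Cc_{jl}/s$.
\end{itemize}
As $\sum_jc_{jl}=(K+1)\Delta_l$, the Efron--Stein inequality gives
\[
\Var_\cG\sum_j\xi_j^2\le C\Big(\frac hL+\frac{\max\Delta_j}{s^2}\Big)^2\sum_l\Delta_l^2 .
\]
By Lemma \ref{lem:sub}, this tends to zero in probability, and so does the $\cG$-measurable bound on $\max|\xi_j|$. A martingale whose differences are uniformly bounded by $o(1)$, and whose sum of squared differences converges in probability to a constant, is asymptotically normal with that variance \cite[Theorem 3.2]{hh}. Applying this conditionally on $\cG$, along subsequences, proves \eqref{eq:clt}.

The same martingale bounds the conditional covariance between a retained $w$-part and a $z$-part. Only nodes with $\Delta_j\le h$ contribute, so this covariance is $O(h^2\sqrt L/s)$. If $\E d^2\to\infty$, the $w$--$z$ entries of $\Gamma$ therefore tend to zero. This will prove (c) once the limit is known to be Gaussian.

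\subsection{The limiting covariance is not random}

Take the points $\theta$ from $\mathcal K$, and let $\tilde\bX$ be the vector for their translates by $H/2$. Rotating the times modulo $H$ shows that $\tilde\bX$ also has conditional covariance $\Gamma$. Given $\cG$ and the set of nodes with times in $[0,H/2]$, the two vectors are independent and centered. So they are uncorrelated given $\cG$, and \eqref{eq:clt} for the pair gives
\[
\E\exp\{\mathrm i\alpha^T(\bX+\tilde\bX)\}=\E\exp(-\alpha^T\Gamma\alpha)+o(1).
\]
By \eqref{eq:repr}, $\bX$ and $\tilde\bX$ are within $o_P(1)$ of functions of disjoint parts of the i.i.d.\ stream. The left side therefore also equals $\{\E\exp(-\alpha^T\Gamma\alpha/2)\}^2+o(1)$. Thus $\Var\exp(-\alpha^T\Gamma\alpha/2)\to0$ for every $\alpha$. Every subsequential limit of $\Gamma$ is consequently nonrandom, and every limit field is centered Gaussian.

It remains to identify the covariance. Given $\cG$ and the set of nodes in $J$, their variables $f_\theta(\tau_i)$ are independent with mean zero and variance one. So $\E_\cG w^2=\E_\cG(\sum A^J_{ij}+G^J)$. By Lemma \ref{lem:norm} and boundedness, this is $L(k+p_L)+o_P(L)$, and $W^\star$ has unit variance.

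The fourth moment of a sum drawn without replacement is at most that of the sum drawn with replacement \cite[Theorem 4]{hoef}. By \eqref{eq:R}, $D_{L|\by}$ therefore has bounded fourth moment, and $D^\star$ has unit variance too. Since $W_L$ and $D_L$ have unit variance, their squares are uniformly integrable. Hence all covariances converge along with the fields. This proves (a), (c) and the sufficiency in (b).

\subsection{Necessity of Condition \ref{c3}}

Suppose that $D_L$ is asymptotically Gaussian, and take $n=L$. By \eqref{eq:R} and the continuity of the limits, $\max_{L/3<j\le2L/3}|d_j-k|=o_P(s)$. The in-degrees are exchangeable, so, given their values, a largest one falls in this range with probability at least $1/3-o(1)$. Hence $\max_jd_j=o_P(s)$.

The limits have unit variance, so $D_L^2([L/2],L)$ is uniformly integrable. So is its conditional expectation given the unordered window. By \eqref{eq:var}, $\sum d_j^2/s^2$ is then uniformly integrable. Therefore
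\[
\frac{\E\{d^2\I(d>\eps s)\}}{\E d^2}\le\E\Big\{\frac{\sum d_j^2}{s^2}\,\I(\max d_j>\eps s)\Big\}\to0 .
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:cov}}\label{app:cov}

\subsection{Fixed $k$}

By Appendix \ref{app:main}, it suffices to compute conditional covariances for ranks up to $K$, and then let $L\to\infty$ and $K\to\infty$. Let $\varphi_i$ and $\chi_i$ be the sums of the $i$th terms of $w_r(\theta)$ and $z_r(\theta)$ over $r\le K$. Primes refer to $\theta'$.

\emph{The weighted field.} For $i\ne i'$, $\E_\cG\varphi_i\varphi'_{i'}$ vanishes unless each node lies in the list of the other. With probability at least $c_K$, the first window contains such a pair and no other member of their lists, and then they are mutual NNs in it. By Condition \ref{c4}(i), there are $o_P(L)$ such pairs.

For $i=i'$, a product of terms of different ranks vanishes on integrating the time of the farther neighbor. The diagonal terms thus sum to
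\[
N(\Omega/H)^2\sum_{r\le K}\E\{I_{1,r}(J)I_{1,r}(J')\}.
\]
To evaluate the infinite series, let independent uniform points of $[0,H]$ arrive at Poisson rate $H$. After time $y$, the counts in $J\cap J'$, $J\setminus J'$ and $J'\setminus J$ are independent Poisson variables $\Pi_0,\Pi_1,\Pi_2$, with means $\rho y$, $(1-\rho)y$ and $(1-\rho)y$. Each holding time has mean $1/H$, so the series equals
\[
H\int_0^\infty\Pp(\Pi_0+\Pi_1<k,\ \Pi_0+\Pi_2<k)\,dy=Hk\kappa_k(\rho).
\]
The limiting covariance of $w/\sqrt L$ is $k\Omega^2\kappa_k(\rho)$. Since $\kappa_k(1)=1$ and $W^\star$ has unit variance, the first formula in \eqref{eq:cov} follows.

\emph{The difference field.} Pairs with disjoint lists contribute nothing. There are $O(L)=o(s^2)$ pairs in which one node lies in the list of the other. Consider any further pair whose lists share two nodes. With probability at least $c_K$, the first window contains these four nodes and no other member of the two lists. By Condition \ref{c4}(iii), there are $o_P(s^2)$ such pairs.

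Each remaining pair shares exactly one node $j=\nu_r(i)=\nu_{r'}(i')$, and its terms are independent given $\tau_j$. Every term whose pivot is not $j$ integrates to zero, so
\[
\E_\cG(\chi_i\mid\tau_j)=H^{-1}a_rf_\theta(\tau_j),
\]
where $a_r=\E I_{i,r}(J)$ is the same for all $J$ of length one. The pair contributes $H^{-3}a_ra_{r'}\Omega$. Up to $o_P(s^2)$, the covariance is thus $\Omega$ times a quantity that does not depend on $\theta,\theta'$. Unit variance gives the second formula. Independence follows from Theorem \ref{thm:main}(c).

\subsection{Growing $k$}

Let $U(y,y')$ be the probability that a new observation precedes $y'$ in the ranking made by $y$. Because ties are broken, $U(y,\bY)$ is uniform. Put
\[
A^\circ(y,y')=\I\{U(y,y')\le k/L\},\qquad h(y')=\E A^\circ(\bY,y').
\]
In each window, the $i$th rows of $A$ and $A^\circ$ indicate initial segments of the same ranking. They differ in $|\mathrm{Bin}(L-1,k/L)-k|$ places. By \eqref{eq:perm} and the bound on the permutation mean,
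\[
\E\,Q(A-A^\circ)^2=O(L\sqrt k)=o(kL).
\]
Condition \ref{c1} forces $k=o(L)$, and
\[
\E(d_1\mid\bY_1)\ge(L-1)h(\bY_1)\Pp\{\mathrm{Bin}(L-2,k/L)<k\}\ge cLh(\bY_1).
\]
Hence $\E h^2=o(k/L)$.

The kernel $K_0(y,y')=A^\circ(y,y')-h(y')$ integrates to zero in each argument. Since $\sum(e_i-\lambda)=O(1)$, the contribution of $h$ to $Q(A^\circ)$ has variance $O(L\E h^2)=o(k)$. With $K(y,y')=K_0(y,y')+K_0(y',y)$, it follows that
\begin{equation}\label{eq:U}
Q(A)-\E Q(A)=\sum_{i<j}(e_i-\lambda)(e_j-\lambda)K(\bY_i,\bY_j)+o_{L^2}(\sqrt{kL}).
\end{equation}
Here $|K|\le2$, $\E K^2\asymp k/L$, and $\E\{K(\bY_1,\bY_2)^2\mid\bY_1\}\le C\{k/L+h(\bY_1)\}$.

Split $A^\circ$ according to whether $h(y')\le\eps$. Schur's test for the first part and the Hilbert--Schmidt norm for the second give, on $L^2(F_0)$,
\[
\|K\|_{\rm op}\le2\|A^\circ\|_{\rm op}\le2\sqrt{\eps k/L}+2\sqrt{\E h^2/\eps}.
\]
Thus $\|K\|_{\rm op}^2=o(k/L)$.

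A linear combination of the sums in \eqref{eq:U}, over finitely many $(t,n)$, has the form $\sum_{i<j}V_{ij}$. It has $O(L)$ indices, and each $V_{ij}$ is a bounded multiple of $K(\bY_i,\bY_j)$. By de Jong \cite[Proposition 3.2]{dejong}, such a degenerate sum is asymptotically normal if the sums over distinct indices of $\E V_{ij}^4$, $\E V_{ij}^2V_{il}^2$ and $\E V_{ij}V_{jl}V_{lm}V_{mi}$ are of smaller order than its squared variance. These sums are, respectively,
\[
O(kL),\qquad O(L^3\E h^2)=o(kL^2),\qquad O(L^4\|K\|_{\rm op}^2\E K^2)=o(k^2L^2).
\]
This gives normality when the variance has order $kL$. When the variance is $o(kL)$, the combination is negligible.

By Riemann sums, the correlation between two of the sums in \eqref{eq:U} tends to $\Omega^2$. The Cram\'er--Wold device proves the claim for $W_L$. Finally, \eqref{eq:G} holds for growing $k$ as well, so \eqref{eq:var} and Condition \ref{c1} transfer the claim to $W_{L|\by}$.\hfill$\square$

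\section{Proof of Theorem \ref{thm:high}}\label{app:high}

Put $\ell=\log L$, and call an event negligible if its probability is $O(L^{-20})$. Truncate $\psi$ at $\pm B$, where $B=C\log(qL)$ with $C$ large. Outside a negligible event, this changes no dissimilarity in the window. The counts in Conditions \ref{c1}--\ref{c4} are at most $L^2$, so we may work with the truncated function. Its value of $\varrho$ converges to the original one, and we keep the same symbols. The assumption on $q$ gives $B^2\ell^{3/2}/\sqrt q\to0$.

A point $y$ ranks the others according to
\[
Z(y,y')=\frac{\sum_c\gamma_c\{\psi_1(y'_c)+\psi_2(y_c,y_c')\}}{\{(\E\psi_1^2+\E\psi_2^2)\sum_c\gamma_c^2\}^{1/2}},
\]
whose summands are $O(B/\sqrt q)$. If a sum $\Sigma$ of independent centered terms of this size has variance $\sigma^2\asymp1$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pp(\Sigma\le-a\sqrt{2\ell})\le L^{-a^2/\sigma^2+o(1)},
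\end{equation}
uniformly for bounded $a\ge0$.

\subsection{Intersections of balls}

Let $\mathcal B_i(u)=\{y':U(\bY_i,y')\le u\}$, with $U$ as in Appendix \ref{app:cov}. This set has mass $u$. Let $\Psi(u)$ be the probability that two standard normal variables with correlation $\varrho$ are both at most $\Phi^{-1}(u)$. Their copula is concave in each argument, because the conditional probability that one lies below a given level decreases in the other. Together with the usual Gaussian tail estimate, this gives
\begin{equation}\label{eq:Psi}
\Psi(u')\le(u'/u)^2\Psi(u)\quad(u\le u'\le1),\qquad \Psi(u)\ge u^2,\qquad \Psi_L:=\Psi(1/L)=L^{-2/(1+\varrho)+o(1)}.
\end{equation}

Given $\bY_1,\bY_2$, and for an independent $\bY$, the vector $(Z(\bY_1,\bY),Z(\bY_2,\bY))$ is a sum of independent centered vectors. Its conditional variances have mean $1$, and its conditional covariance has mean $\varrho$. By Hoeffding's inequality, they are within $CB^2\sqrt{\ell/q}=o(1/\ell)$ of these means outside a negligible event.

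We use Zaitsev's theorem \cite{zaitsev} in the following form. For each $y>0$, a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\beta$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Ce^{-cy/\beta}$. The constants are absolute. Take $y=C'B\ell/\sqrt q=o(\ell^{-1/2})$. Replacing the covariance by its mean moves the Gaussian vector by a further $o(\ell^{-1/2})$, outside a negligible event.

A shift of size $o(\ell^{-1/2})$ changes $\Phi$ by a factor $1+o(1)$ at arguments of size $O(\sqrt\ell)$. Hence, outside a negligible set of $(\bY_1,\bY_2)$,
\begin{equation}\label{eq:ball}
\{Z(\bY_i,\cdot)\le\Phi^{-1}(u/2)\}\subset\mathcal B_i(u)\subset\{Z(\bY_i,\cdot)\le\Phi^{-1}(2u)\}
\end{equation}
for $i=1,2$ and all $1/L\le u\le1/4$. By the same coupling, $m(u)=F_0\{\mathcal B_1(u)\cap\mathcal B_2(u)\}$ lies between $\Psi(u/4)$ and $\Psi(4u)$, up to $O(L^{-20})$. By \eqref{eq:Psi},
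\begin{equation}\label{eq:m}
m(1/L)\ge c\Psi_L,\qquad m(u)\le C(1+Lu)^2\Psi_L\quad(0\le u\le1).
\end{equation}
The upper bound extends to $u<1/L$ by monotonicity, and to $u>1/4$ because $\Psi_L\ge L^{-2}$.

\subsection{Condition \ref{c2}}

The moment $\E\,d^{(r)}(d^{(r)}-1)$ equals $(L-1)(L-2)$ times the probability that nodes $1$ and $2$ both point to node $3$ in the $r$-NN graph. They do so if $\bY_3\in\mathcal B_1(1/L)\cap\mathcal B_2(1/L)$, neither of $\bY_1,\bY_2$ lies in the ball of the other, and all remaining observations avoid both balls. By \eqref{eq:m}, this has probability at least $c\Psi_L$. Thus $\E d^2\ge cL^2\Psi_L\to\infty$.

For the upper bound, let $r\le L-3$, and let $V$ be the $r$th smallest of $L-3$ uniform variables independent of the data. Given the first three observations, the probability in question is at most
\[
\Pp\{\mathrm{Bin}(L-3,u)<r\}=\Pp(V>u),\qquad u=\max_{i=1,2}U(\bY_i,\bY_3).
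\]
Unconditionally it is at most $\E m(V)\le Cr^2\Psi_L$. Hence $\E(d^{(r)})^2\le Cr^2L^2\Psi_L\le C'r^2\E d^2$, and this bound is trivial for $r>L-3$. This proves Condition \ref{c2}, Condition \ref{c4}(ii) and the formula for $\E d^2$. It also shows that $s^2\asymp L^3\Psi_L$.

\subsection{Condition \ref{c4}}

Let $u_0=\ell^2/L$ and $\zeta=-\Phi^{-1}(2u_0)\sim\sqrt{2\ell}$. Outside an event of probability $O(L^{-19})$, the first $k+1$ neighbors $\bY_j$ of every node $i$ lie in $\mathcal B_i(u_0)$ and, by \eqref{eq:ball}, satisfy $Z(\bY_i,\bY_j)\le-\zeta$.

The sum $Z(\bY_1,\bY_2)+Z(\bY_2,\bY_1)$ has variance $4-2\varrho$. By \eqref{eq:bern}, the probability in (i) is at most $L^{1-2/(2-\varrho)+o(1)}$, which tends to zero because $\varrho>0$. The expected number in (iii) is at most
\[
L^4\E\,m(u_0)^2+o(1)\le L^{4+o(1)}\Psi_L^2=s^2L^{1-2/(1+\varrho)+o(1)},
\]
which is $o(s^2)$ because $\varrho<1$.

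\subsection{Condition \ref{c3}}

Put $\vartheta=\sqrt\varrho$, and define $\Lambda$ by $\E\{Z(\bY,\bY_1)\mid\bY_1\}=-\vartheta\Lambda\sqrt{2\ell}$. This conditional mean has variance $\varrho$, so \eqref{eq:bern} gives $\Pp(\Lambda\ge a)\le L^{-a^2+o(1)}$. Outside a negligible event, the conditional variance of $Z(\bY,\bY_1)$ given $\bY_1$ is $1-\varrho+o(1)$.

Given $\bY_1$, the number of $i\neq1$ with $Z(\bY_i,\bY_1)\le-\zeta$ is binomial. Apply \eqref{eq:bern} to its success probability and a Chernoff bound to its value. Outside an event of probability $O(L^{-19})$, we obtain
\[
d_1\le L^{g(\Lambda\vee1)+o(1)},\qquad g(a)=1-\frac{(1-\vartheta a)_+^2}{1-\vartheta^2},
\]
with a nonrandom $o(1)$. Here we used that $g$ is nondecreasing and $g(1)=2\vartheta/(1+\vartheta)>0$. The key identity is
\begin{equation}\label{eq:gap}
1+\frac{2\varrho}{1+\varrho}-2g(1)=\frac{(1-\vartheta)^3}{(1+\vartheta)(1+\vartheta^2)}>0 .
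\end{equation}
It shows that the bound on $d_1$ is $o(s)$ when $\Lambda\le1$.

The function $2g(a)-a^2$ decreases on $[1,\infty)$, since its derivative there is at most $4\vartheta/(1+\vartheta)-2<0$. Divide $1<\Lambda\le2$ into short intervals, and use $d_1\le L$ when $\Lambda>2$. This gives
\[
\E\{d_1^2\,\I(d_1>\eps s)\}\le L^{2g(1)-1+o(1)}+L^{-2+o(1)},
\]
which is $o(\E d^2)$ by \eqref{eq:gap}. Condition \ref{c3} holds, and Condition \ref{c1} follows from it.\hfill$\square$

\section{Proof of Proposition \ref{prop:dep}}\label{app:dep}

The spacings of uniform points on a circle are proportional to i.i.d.\ exponential variables. In particular $\Var(d)=1/2$, and Theorem \ref{thm:main}(b) applies. Covariances therefore converge along with the fields, and it suffices to find a cross-covariance that does not tend to zero. By stationarity we may use the first windows.

Let $L$ be a multiple of $4$, fix a small $\delta\in(0,1/4)$, and put $h=[\delta L]$. Let $J=\{1,\ldots,L\}$, $J'=J+h$ and $O=J\cap J'$. Write $B_{ij}=A_{ij}+A_{ji}$ for the graph of $J$, and $d'$ for the in-degrees in $J'$. Define
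\[
f=\I_{(0,L/2]}-\I_{(L/2,L]},\quad g=\I_{(L/4,L/2]}-\I_{(L/2,3L/4]},\quad X=\sum_{i<j}B_{ij}f_if_j,\quad X'=\sum_lg_ld'_l .
\]
By \eqref{eq:R}, $(X-\E X)/\sqrt L$ is a bounded multiple of $W_L(L/2,L)$. Likewise, $X'/\sqrt L$ is a combination, with bounded coefficients, of three values of $D_L(\cdot,L+h)$.

For distinct $i,j,l\in O$ and $j^\circ\in J\setminus O$, let
\[
\alpha=\E B_{ij}(d_i'-d_l'),\qquad \beta=\E B_{ij^\circ}(d_i'-d_l').
\]
The function $g$ is supported in $O$ and sums to zero. By exchangeability within $O$, $\E B_{ij}X'=\alpha(g_i+g_j)$ and $\E B_{ij^\circ}X'=\beta g_i$, while pairs outside $O$ contribute nothing. We also have $\sum f_ig_i=L/2$, $\sum f_i^2g_i=0$ and $\sum_Of_i=-h=-\sum_{J\setminus O}f_i$. Therefore
\begin{equation}\label{eq:cross}
\Cov(X,X')=-\tfrac12hL(\alpha-\beta).
\end{equation}

Let $d''$ be the in-degrees in $J'$ after $\bY_j$ is replaced by $\bY_{j^\circ}$. Exchanging these two observations gives
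\[
\alpha-\beta=\E B_{ij}(d_i'-d_i'')-\E B_{ij}(d_l'-d_l'').
\]
The last term is $O(L^{-2})$, by exchangeability in $l$, because $\E B_{ij}=2/(L-1)$ and $\sum_l|d_l'-d_l''|\le C$.

If $B_{ij}\ne0$, then $i$ and $j$ are adjacent on the circle among the points of $J$, an event of probability $2/(L-1)$. Given this event, with probability $1-O(\delta)$ the four points of $J\cup J'$ next to $i$ on each side all belong to $O$. In that case $d_i'-d_i''=d_i-d_i^{-j}$, where $d_i^{-j}$ is the in-degree of $i$ in $J\setminus\{j\}$. Hence
\[
L(\alpha-\beta)=\E\sum_jB_{ij}(d_i-d_i^{-j})+O(\delta)+o(1).
\]

Let $E_0$ be the spacing to the left of $i$, and let $E_1,E_2,E_3$ be the successive spacings to its right. The point adjacent to $i$ on the right contributes
\[
\E\big[\{\I(E_1<E_0)+\I(E_1<E_2)\}\{\I(E_1<E_2)-\I(E_1+E_2<E_3)\}\big]=\frac13+\frac12-\frac16-\frac18=\frac{13}{24}.
\]
The point on the left contributes the same. By \eqref{eq:cross},
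\[
L^{-1}\Cov(X,X')=-\frac{13}{24}\,\delta+O(\delta^2)+o(1),
\]
which stays away from zero when $\delta$ is small and fixed.\hfill$\square$

\end{document}
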